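# The Minimax Error of Probability Estimation in the Rare-Events Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the probability of an i.i.d. string of length $n$ can be estimated from the string itself when every symbol has probability between $\check c/n$ and $\hat c/n$. A consistent estimator of the normalized log-probability was given by Wagner, Viswanath, and Kulkarni, and general-purpose entropy estimators achieve error $O(1/\log n)$. We show that the minimax error is of exact order $\rho^{-L}/L$, where $L$ is the largest integer with $L!\,\tau^L\le n$, and $\rho$ and $\tau$ are explicit functions of $\check c$ and $\hat c$. Outside a set of block lengths of logarithmic density zero, we also find the leading constant. The error is asymptotically a staircase: it stays level over long ranges of $n$ and then falls by the factor $\rho$. Finally, a single linear program attains the optimal order without knowledge of $\check c$ or $\hat c$.

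## I. Introduction

When an alphabet is about as large as the string drawn from it, the individual symbol probabilities cannot be learned, although some functions of them can. Wagner, Viswanath, and Kulkarni [1] studied this situation as a model of natural language. In their *rare-events* regime, a string $\mathbf X=(X_1,\dots,X_n)$ is drawn i.i.d. from an unknown distribution $p_n$ on an alphabet $A_n$, where

$$\check c/n\le p_n(a)\le \hat c/n\qquad\text{for all }a\in A_n. \tag{1}$$

Their main result [1, Theorem 3] is that

$$Z_n=\frac1n\log p_n(\mathbf X)+\log n$$

can be estimated with an error that tends to zero almost surely. It gives no rate.

### A. The Question of Accuracy

Up to an error of order $n^{-1/2}$, estimating $Z_n$ is the same as estimating the entropy. The minimax theory of entropy estimation [3], [4], [5] therefore gives an error of order $1/\log n$. This is optimal over all distributions on $\Theta(n)$ symbols, but the distributions that prove optimality violate (1).

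Under (1), the logarithm needs to be approximated only on an interval that avoids the origin, so polynomial approximations converge geometrically. This suggests a much smaller error. It also makes the error hard to determine, because each additional degree changes it by a constant factor. To find the order of the error, one must know the usable degree to within a bounded amount. To find the constant, one must know the degree exactly.

### B. Contributions of this Paper

For $0<\check c<\hat c$, let

$$\rho=\frac{\sqrt{\hat c}+\sqrt{\check c}}{\sqrt{\hat c}-\sqrt{\check c}},\qquad \tau=\frac{16\hat c}{(\hat c-\check c)^2},\qquad K=\frac{(\sqrt{\hat c}+\sqrt{\check c})^2}{2\sqrt{\check c\hat c}}\exp\left(-\frac{\hat c-\check c}{2}\sqrt{\frac{\check c}{\hat c}}\right).$$

Define thresholds and error levels by

$$n_m=m!\,\tau^m,\qquad \varepsilon_m=K\rho^{-m}/m,$$

and let $L=L(n)$ be the largest integer with $n_L\le n$. We show that

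- the minimax error under (1) is $\Theta(\varepsilon_L)$, which is $\exp(-(\log\rho+o(1))\log n/\log\log n)$ and hence smaller than every power of $1/\log n$,
- the minimax error is $(1+o(1))\varepsilon_L$ whenever $n_L\ll n\ll n_{L+1}$,
- one estimator, which does not depend on $\check c$ or $\hat c$, has error $O(\varepsilon_L)$ almost surely for every rare-events source, and
- the same conclusions hold for the entropy and for the relative entropy between the empirical and true distributions.

### C. Connections to the Literature

The closest work within this model is that of Ohannessian, Tan, and Dahleh [7], who obtain consistent estimators by fitting a Poisson mixture to the Good-Turing estimates [2]. Their rates assume that the limiting distribution of $np_n(X_1)$ has finitely many atoms, with a known bound on their number, and are at best $n^{-1/4+\delta}$. For arbitrary distributions, Hao and Orlitsky [6] match the accuracy that the empirical entropy has with order $n\log n$ samples, which under (1) is again of order $1/\log n$. Polyanskiy and Wu [8] characterize many minimax risks up to constant factors by a convex program. We are not aware of an earlier evaluation of the minimax error under (1).

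Pairing a polynomial estimator with moment-matching priors is an established method [4], [5], [9], [10], [11]. In particular, Cai and Low [10] found an exact constant for the $\ell_1$ norm of bounded normal means, a problem in which the degree is needed only up to a factor $1+o(1)$. Our main addition is to multiply the polynomial by $e^{-bx}$ for one particular $b$. With this choice, the estimator and the converse have the same threshold $n_m$.

The exponential integral in our estimator is familiar from the bias formulas of Grassberger [12] and Schürmann [13]. We compute variances in Bargmann's space of entire functions [14], and we construct nearly extremal polynomials by the classical Bernstein-Szegő method (see [15]). Searching for the smallest alphabet compatible with the data goes back to work on the species problem [16], [17], [18], and Valiant and Valiant [3] use it as a selection rule in entropy estimation. What is new here is the proof that this rule attains the optimal order under (1).

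### D. Outline

Section II fixes notation, and Section III develops the approximation of the logarithm. Section IV determines the minimax error. Section V treats unknown $\check c$ and $\hat c$. The longer proofs are in Appendices A through D.

## II. The Rare-Events Model

Fix $0<\check c<\hat c$ and write $C=[\check c,\hat c]$. Let $\mathcal P_n$ be the set of distributions $p_n$ on the positive integers that satisfy (1) on their support $A_n$. An estimator is a function of $\mathbf X$. It is not given $A_n$ or $|A_n|$.

**Definition 1.** *The minimax error is*

$$\mathcal R_n=\inf_{\zeta}\sup_{p_n\in\mathcal P_n}\left(E[(\zeta(\mathbf X)-Z_n)^2]\right)^{1/2}.$$

Following [1], the *shadow* $P_n$ is the distribution of $np_n(X_1)$. A rare-events source in the sense of [1] is a sequence $p_n\in\mathcal P_n$ whose shadows converge weakly. We will not need this convergence.

Logarithms are natural. Implied constants depend only on $\check c$ and $\hat c$ unless stated otherwise. Since $Z_n$ is an average of $n$ bounded i.i.d. variables,

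$$E[Z_n]=\int\log x\,dP_n(x)=\log n-H(p_n),\qquad \operatorname{Var}(Z_n)=O(1/n). \tag{2}$$

Let $N_a$ be the number of occurrences of $a$ in $\mathbf X$, and for $k\ge1$ let $\varphi_{n,k}=|\{a:N_a=k\}|$. For $k\ge0$, write

$$\phi_{n,k}=\frac{(k+1)\varphi_{n,k+1}}{n},\qquad g_k(x)=\frac{x^ke^{-x}}{k!},\qquad \lambda_k(Q)=\int g_k\,dQ.$$

The Good-Turing total $\phi_{n,k}$ estimates $\lambda_k(P_n)$. We will often use the bound $g_k(x)\le\hat c^k/k!=e^{\hat c}g_k(\hat c)$ for $x\in C$.

### A. Important Constants

Put

$$\bar c=\frac{\hat c+\check c}{2},\qquad \Delta=\frac{\hat c-\check c}{2},\qquad b=\frac{\Delta}{\hat c}\in(0,1/2),\qquad s=\frac{\Delta\rho}{2}.$$

Direct calculation gives

$$\begin{gathered}\bar c=\frac\Delta2(\rho+\rho^{-1})=(1-b)\hat c,\qquad \sqrt{\check c\hat c}=s(1-\rho^{-2})=\bar c-\frac\Delta\rho,\\ \tau=\frac{4\hat c}{\Delta^2}=\frac{\hat c\rho^2}{s^2}=\frac{2\rho}{bs},\qquad K=\frac{2s}{\sqrt{\check c\hat c}}\,e^{-b\sqrt{\check c\hat c}}.\end{gathered} \tag{3}$$

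By Stirling's formula, $L\sim\log n/\log\log n$. Moreover, if $m=L+O(1)$ and $B>0$ is fixed, then

$$m!=n^{1+o(1)},\qquad B^m=n^{o(1)},\qquad \varepsilon_m=n^{-o(1)}. \tag{4}$$

## III. Approximating the Logarithm

### A. The Cost of a Damped Polynomial

Let $G$ be an entire function of exponential type that is real on the real line. Let $U$ be a standard complex Gaussian variable, so that $|U|^2$ is exponential with mean one. For $y>0$, define

$$G^\sharp(k)=\frac{d^k}{dx^k}\left[e^{(1-b)x}G(x)\right]_{x=0},\qquad \|G\|_y^2=E\left|G\big((1-b)y+\sqrt y\,U\big)\right|^2.$$

We abbreviate $\|G\|_{\hat c}$ to $\|G\|$. The first lemma shows that $G^\sharp$ estimates $e^{-bx}G(x)$ without bias from a Poisson count, and computes its second moment.

**Lemma 1.**

(a) $\sum_kg_k(x)G^\sharp(k)=e^{-bx}G(x)$.

(b) $\sum_kg_k(y)G^\sharp(k)^2=e^{-b(2-b)y}\|G\|_y^2$.

(c) *If $G(x)=\sum_ih_i(x-(1-b)y)^i$, then $\|G\|_y^2=\sum_ii!\,y^ih_i^2$.*

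(d) *If $G$ is a polynomial and $t$ is real, then $\|(x+t)G\|_y\ge\sqrt y\,\|G\|_y$.*

**Definition 2.** *A* node polynomial *of degree $m\ge2$ is a polynomial $r(x)=\prod_{i=1}^m(1-x/\xi_i)$ with all $\xi_i\in C$. A sequence of node polynomials is* balanced *if*

$$\sum_i(\xi_i-\bar c)=O(1)\qquad\text{and}\qquad\prod_i\xi_i^{-1}=O(s^{-m}).$$

We chose $b$ so that the Gaussian defining $\|\cdot\|$ is centered at the midpoint of $C$. This is what gives the next bound.

**Lemma 2.** *Balanced node polynomials satisfy $\|r\|=O(\rho^{-m}\sqrt{n_m})$.*

*Proof:* Let $z=\bar c+\sqrt{\hat c}\,U$, and let $\bar\xi=\bar c+O(1/m)$ be the mean of the zeros. For a constant $B$,

$$\frac1m\sum_i|z-\xi_i|^2\le|z-\bar\xi|^2+\Delta^2\le\left(1+\frac1m\right)\hat c\,(|U|^2+B).$$

Also $E(|U|^2+B)^m\le e^Bm!$. The arithmetic-geometric mean inequality now gives $\|r\|^2=O(s^{-2m}\hat c^mm!)$, and (3) completes the proof. □

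### B. An Equioscillating Remainder

Let $\gamma$ be Euler's constant. The standard identity for the exponential integral reads, for $x>0$,

$$\log x+\int_0^\infty\frac{e^{-b(x+t)}}{x+t}\,dt=F(x):=-\gamma-\log b+\int_0^b\frac{1-e^{-ux}}{u}\,du.$$

Given a node polynomial $r$ of degree $m$, define

$$q_t(x)=\frac{1-r(x)/r(-t)}{x+t},\qquad q(x)=\int_0^\infty e^{-bt}q_t(x)\,dt.$$

These are polynomials in $x$ of degree $m-1$, and

$$\log x=F(x)-e^{-bx}q(x)-\mathcal E(x),\qquad \mathcal E(x)=e^{-bx}r(x)\int_0^\infty\frac{e^{-bt}\,dt}{(x+t)\,r(-t)}. \tag{5}$$

Since $r(-t)\ge(1+t/\hat c)^m$, we also have

$$\int_0^\infty\frac{dt}{r(-t)}\le\frac{\hat c}{m-1}. \tag{6}$$

Parametrize $C$ by $x(\theta)=\bar c-\Delta\cos\theta$ for $0\le\theta\le\pi$.

**Lemma 3.** *There are a smooth function $\alpha$ with $\alpha(0)=\alpha(\pi)=0$ and balanced node polynomials $r_m$, defined for all large $m$, whose remainders satisfy*

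$$\mathcal E(x(\theta))=\varepsilon_m\big[\cos(m\theta+\alpha(\theta))+o(1)\big]$$

*uniformly in $\theta$.*

The polynomials are given explicitly in Appendix A.

## IV. The Minimax Error

### A. A Linear Estimator

We discard the remainder in (5) and estimate the other two terms.

**Definition 3.** *With $q$ formed from the polynomial $r_m$ of Lemma 3, let*

$$\zeta_n^{(m)}=\sum_{k\ge0}f(k)\,\phi_{n,k},\qquad f(k)=-\gamma-\log b+\int_0^b\frac{1-(1-u)^k}{u}\,du-q^\sharp(k).$$

**Proposition 1.** *If $m=L+O(1)$, then uniformly over $\mathcal P_n$,*

$$\left(E[(\zeta_n^{(m)}-Z_n)^2]\right)^{1/2}\le\varepsilon_m\left(1+o(1)+O\big(\sqrt{n_m/n}\big)\right).$$

### B. A Matching Converse

Proposition 1 reaches the level $\varepsilon_m$ once $n\gg n_m$. No estimator can improve on this level while $n\ll n_{m+1}$.

**Proposition 2.** *Let $n\to\infty$ along a sequence on which $m=L+O(1)$ and $n/n_{m+1}\to0$. Then*

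$$\inf_\zeta\sup_{p_n\in\mathcal P_n}E|\zeta(\mathbf X)-Z_n|\ge(1-o(1))\,\varepsilon_m.$$

The two propositions give our main result.

**Theorem 1.** (a) *As $n\to\infty$,*

$$(\rho^{-1}-o(1))\,\varepsilon_L\le\mathcal R_n\le(\rho+o(1))\,\varepsilon_L.$$

(b) *Along any sequence on which $n/n_L\to\infty$ and $n/n_{L+1}\to0$,*

$$\mathcal R_n=(1+o(1))\,K\,\frac{\rho^{-L}}{L}.$$

*Both statements also hold for the mean absolute error.*

*Proof:* For (b), take $m=L$ in both propositions. For (a), note that $n_{L-1}/n$ and $n/n_{L+2}$ are both $O(1/L)$. Take $m=L-1$ in Proposition 1 and $m=L+1$ in Proposition 2. □

Part (b) applies once we remove the block lengths that lie within a factor $\log m$ of some $n_m$. Up to $n$, the sum of the reciprocals of these block lengths is $O(L\log\log L)=o(\log n)$, so they have logarithmic density zero. We do not determine the shape of the drop near each $n_m$.

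*Example 1.* For $C=[1,4]$ we have $\rho=3$, $\tau=64/9$, and $K=\frac94e^{-3/4}$. Between consecutive thresholds the block length grows by the unbounded factor $64(L+1)/9$. Away from the two ends of this range, the additional data bring no first-order improvement. Across each threshold, the minimax error is divided by three.

## V. A Universal Estimator

### A. The Smallest Compatible Alphabet

The estimator in Definition 3 uses $\check c$ and $\hat c$, whereas the estimator of [1] does not. To remove this dependence, we use the identity $\int x^{-1}dP_n=|A_n|/n$ and select the shadow with the smallest alphabet among those that fit the Good-Turing totals.

**Definition 4.** *Let $\delta_n=(\log n)^2/\sqrt n$. Let $\hat Q$ minimize $\int x^{-1}dQ$ over the probability measures $Q$ on $[1/n,n]$ such that*

$$\left|\sqrt{\lambda_k(Q)}-\sqrt{\phi_{n,k}}\right|\le\delta_n\qquad\text{for all }k\ge0. \tag{7}$$

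*Set $\hat\zeta_n=\int\log x\,d\hat Q$. If there is no such $Q$, set $\hat\zeta_n=0$.*

Each constraint confines $\lambda_k(Q)$ to an interval, so this is a linear program in $Q$. When it is feasible, the minimum is attained by weak compactness. Ties may be broken arbitrarily. Although no polynomial appears in its definition, the estimator competes with every nonnegative node polynomial.

**Proposition 3.** *For all large $n$ and all $p_n\in\mathcal P_n$, the following holds with probability at least $1-n^{-2}$. For every $m\ge2$ and every nonnegative node polynomial $r$ of degree $m$,*

$$|\hat\zeta_n-Z_n|=O\left(\frac1m\int r\,dP_n+\delta_n(\log n)(1+\|r\|)+\frac{\delta_n^2\,m!}{b^m\prod_i\xi_i}\right).$$

**Theorem 2.** *For every pair $0<\check c<\hat c$, the worst-case root mean square error of $\hat\zeta_n$ over $\mathcal P_n$ is $O(\mathcal R_n)$. Moreover, for every sequence $p_n\in\mathcal P_n$,*

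$$\frac1n\log p_n(\mathbf X)+\log n-\hat\zeta_n=O\left(\frac{\rho^{-L}}{L}\right)\quad\text{a.s.}$$

*If each $p_n$ takes at most $J$ distinct nonzero values, then the error is $O((\log n)^3/\sqrt n)$ a.s., with a constant that also depends on $J$.*

*Proof:* Let $m$ be the even member of $\{L-10,L-9\}$, so that $n_m/n=O(L^{-9})$. With $T_j$ denoting the Chebyshev polynomial of degree $j$, take

$$r(x)=\left(\frac{T_{m/2}((\bar c-x)/\Delta)}{T_{m/2}(\bar c/\Delta)}\right)^2.$$

Since $T_{m/2}(\bar c/\Delta)\ge\rho^{m/2}/2$, we have $r\le4\rho^{-m}$ on $C$ and $\prod_i\xi_i^{-1}\le s^{-m}$. The zeros are symmetric about $\bar c$, so $r$ is balanced. By (3), $m!\,(bs)^{-m}\le\rho^{-m}n_m$. Using Lemma 2, the bound in Proposition 3 becomes

$$O\left(\rho^{-m}\left[\frac1m+\frac{(\log n)^3}{L^{9/2}}+\frac{(\log n)^4}{L^9}\right]+\frac{(\log n)^3}{\sqrt n}\right).$$

This is $O(\varepsilon_L)$ by (4) and the relation $\log n\sim L\log L$. On the exceptional event the error is $O(\log n)$, so the first claim follows from Theorem 1(a). The second follows from the Borel-Cantelli lemma.

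For the last claim, take the node polynomial with a double zero at each atom of $P_n$. Its degree is at most $2J$, and $\int r\,dP_n=0$. □

Theorem 2 concerns the order of the error. We do not claim that $\hat\zeta_n$ attains the constant $K$.

### B. Entropy and Relative Entropy

Let $p_{\mathbf X}$ denote the empirical distribution of $\mathbf X$.

**Corollary 1.** *Theorems 1 and 2 also hold for estimating $H(p_n)$ and $D(p_{\mathbf X}\|p_n)$. The universal estimators are $\log n-\hat\zeta_n$ and $\log n-H(p_{\mathbf X})-\hat\zeta_n$, respectively.*

*Proof:* We have the identity $D(p_{\mathbf X}\|p_n)=\log n-H(p_{\mathbf X})-Z_n$. By (2), $\log n-H(p_n)$ differs from $Z_n$ by $O(n^{-1/2})=o(\varepsilon_L)$ in root mean square. By Hoeffding's inequality, the difference is $O(\delta_n)$ almost surely. □

## Appendix A: The Approximation

*Proof of Lemma 1:* Part (a) follows on multiplying the Taylor series $e^{(1-b)x}G(x)=\sum_kG^\sharp(k)x^k/k!$ by $e^{-x}$. The powers of $U$ are orthogonal and $E|U|^{2i}=i!$, which gives (c). For the same reason,

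$$\sum_kg_k(y)G^\sharp(k)^2=e^{-y}E\left|e^{(1-b)\sqrt yU}G(\sqrt yU)\right|^2.$$

Part (b) follows from $e^{-|u|^2}|e^{vu}|^2=e^{v^2}e^{-|u-v|^2}$ with $v=(1-b)\sqrt y$.

For (d), write $\tilde G(u)=G((1-b)y+\sqrt yu)$. In this variable, $x+t=\sqrt y(u-u_0)$ for some real $u_0$. Under the Gaussian inner product, multiplication by $u$ is adjoint to differentiation, as one checks on monomials. Their commutator is the identity, so

$$E|(U-u_0)\tilde G(U)|^2=E|\tilde G(U)|^2+E|\tilde G'(U)-u_0\tilde G(U)|^2.$$

This implies (d). □

*Proof of Lemma 3:* Let $S(z)=(1-z/\rho)e^{-b\Delta z/2}$ and write $S(z)^2=\sum_jS_jz^j$. The coefficients are real and absolutely summable. Define

$$\tilde r_m(x)=\sum_{j=0}^mS_j\,T_{m-j}\left(\frac{\bar c-x}{\Delta}\right),\qquad r_m(x)=\frac{\tilde r_m(x)}{\tilde r_m(0)}.$$

Since $T_j(\bar c/\Delta)=(\rho^j+\rho^{-j})/2$,

$$\tilde r_m(0)=\tfrac12\rho^m\big(S(1/\rho)^2+o(1)\big),\qquad S(1/\rho)^2=\frac{\check c\hat c}{s^2}e^{-b\Delta/\rho}. \tag{8}$$

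Let $\alpha(\theta)=2\arg(1-e^{-\mathrm i\theta}/\rho)+b\Delta\sin\theta$, which is an argument of $S(e^{-\mathrm i\theta})^2$. For $x=x(\theta)$, (3) gives $|S(e^{-\mathrm i\theta})|^2=(x/s)e^{b(x-\bar c)}$. Hence, uniformly in $\theta$,

$$\tilde r_m(x)=\operatorname{Re}\left[e^{\mathrm im\theta}S(e^{-\mathrm i\theta})^2\right]+o(1)=\frac xs\,e^{b(x-\bar c)}\big[\cos(m\theta+\alpha(\theta))+o(1)\big]. \tag{9}$$

For large $m$, the phase $m\theta+\alpha(\theta)$ increases from $0$ to $m\pi$ with derivative $m+O(1)$. It equals $i\pi$ at a point

$$\theta_i=i\pi/m+O(1/m),\qquad i=0,\dots,m. \tag{10}$$

By (9), $\tilde r_m$ alternates in sign at the points $x(\theta_i)$. Its $m$ zeros therefore lie in $C$ and satisfy $\xi_i=x(i\pi/m)+O(1/m)$. Comparing sums with integrals gives

$$\sum_i(\xi_i-\bar c)=O(1),\qquad \frac1m\sum_i\frac1{\xi_i}\to\frac1\pi\int_0^\pi\frac{d\theta}{x(\theta)}=\frac1{\sqrt{\check c\hat c}}.$$

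Comparing leading coefficients gives $\prod_i\xi_i^{-1}=2^{m-1}\Delta^{-m}/\tilde r_m(0)=O(s^{-m})$. Thus the $r_m$ are balanced.

For fixed $v\ge0$, it follows that $r_m(-v/m)\to e^{v/\sqrt{\check c\hat c}}$. Also $r_m(-v/m)\ge(1+v/(2\hat c))^2$. Substituting $t=v/m$ and using dominated convergence, we obtain, uniformly for $x\in C$,

$$\int_0^\infty\frac{e^{-bt}\,dt}{(x+t)\,r_m(-t)}=(1+o(1))\frac{\sqrt{\check c\hat c}}{mx}.$$

Inserting this, (8), and (9) into (5) gives the stated form of $\mathcal E$, with amplitude

$$\frac{2s}{\sqrt{\check c\hat c}}\,e^{-b(\bar c-\Delta/\rho)}\,\frac{\rho^{-m}}{m}.$$

By (3), this equals $\varepsilon_m$. □

## Appendix B: The Linear Estimator

Losing a factor of $L$ in the variance would shift the threshold by a whole step. We therefore need a comparison with Poisson sampling that loses only a constant.

**Lemma 4.** *Let $w(0)=0$ and $V^2=\sum_kg_k(\hat c)w(k)^2<\infty$. For $p_n\in\mathcal P_n$ and $x_a=np_n(a)$,*

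$$E\left[\Big(\sum_{a\in A_n}w(N_a)-\sum_{a\in A_n}\sum_kg_k(x_a)w(k)\Big)^2\right]=O(nV^2).$$

*Proof:* For $k\le n$ and $n$ large,

$$\frac{\Pr(N_a=k)}{g_k(x_a)}\le\prod_{i=0}^{k-1}\frac{1-i/n}{1-x_a/n}\le(1-\hat c/n)^{-\hat c-1}=1+O(1/n),$$

since only the factors with $i<x_a$ exceed one. The $\chi^2$-divergence of the law of $N_a$ from the Poisson law is therefore $O(1/n)$. By the Cauchy-Schwarz inequality, each symbol contributes a bias of $O(V/\sqrt n)$. There are at most $n/\check c$ symbols, so the squared bias is $O(nV^2)$.

For the variance, write $w=w_+-w_-$, where $w_\pm(k)=\sum_{i=1}^k[w(i)-w(i-1)]^\pm$. Both functions are nondecreasing, and

$$w_\pm(k)^2\le4\Big(\sum_{i\le k}|w(i)|\Big)^2\le8\sum_{i\le k}2^{k-i}w(i)^2.$$

Since $g_k(\hat c)\le g_i(\hat c)\,\hat c^{k-i}/(k-i)!$, this yields $\sum_kg_k(\hat c)w_\pm(k)^2\le8e^{2\hat c}V^2$. Hence $E[w_\pm(N_a)^2]=O(V^2)$.

Multinomial counts are negatively associated [19]. In particular, nondecreasing functions of two different counts have nonpositive covariance. Each of the sums $\sum_aw_\pm(N_a)$ thus has variance $O(nV^2)$, and so does their difference. □

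*Proof of Proposition 1:* Put $w(0)=0$ and $w(k)=kf(k-1)$ for $k\ge1$, so that $\zeta_n^{(m)}=\frac1n\sum_aw(N_a)$. We have $\sum_kg_k(x)(1-u)^k=e^{-ux}$, so Lemma 1(a) and (5) give

$$\sum_kg_k(x)w(k)=x\big(F(x)-e^{-bx}q(x)\big)=x\big(\log x+\mathcal E(x)\big).$$

By Lemma 4 and (2), the root mean square error is at most

$$\sup_C|\mathcal E|+O\big((1+V)/\sqrt n\big). \tag{11}$$

It remains to bound $V$. Since $kq^\sharp(k-1)=(xq)^\sharp(k)$, we have $w(k)=-(xq)^\sharp(k)+O(k^2)$. Lemma 1(b) then gives $V\le\|xq\|+O(1)$. By Lemma 1(d),

$$\|xq_t\|\le\|(x+t)q_t\|+t\|q_t\|\le\left(1+\frac t{\sqrt{\hat c}}\right)\left(1+\frac{\|r_m\|}{r_m(-t)}\right).$$

Integrating against $e^{-bt}$ and applying (6) and Lemma 2, we find

$$V=O(1+\|r_m\|/m)=O(1+\varepsilon_m\sqrt{n_m}).$$

The result follows from (11), Lemma 3, and (4). □

## Appendix C: The Converse

We place masses of alternating sign near the extrema of the remainder in Lemma 3. With $\theta_i$ as in (10), let

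$$y_0=x(m^{-2}),\qquad y_i=x(\theta_i)\quad(0<i<m),\qquad y_m=x(\pi-m^{-2}).$$

For large $m$ these points are increasing, and the outer two are at distance $\Theta(m^{-4})$ from the endpoints of $C$. By (10) and Lemma 3,

$$\sum_i(y_i-\bar c)=O(1),\qquad \mathcal E(y_i)=\varepsilon_m\big((-1)^i+o(1)\big). \tag{12}$$

Let $\sigma$ be the signed measure with

$$\sigma(\{y_i\})=\frac{\omega\,e^{by_i}}{\prod_{j\ne i}(y_j-y_i)},$$

where $\omega>0$ is chosen so that $|\sigma|(C)=2$. The mass at $y_i$ has sign $(-1)^i$. In terms of divided differences,

$$\int e^{-bx}G(x)\,d\sigma=(-1)^m\omega\,G[y_0,\dots,y_m]. \tag{13}$$

The polynomial $G(x)=T_m((x-\bar c)/\Delta)$ is bounded by one on $C$ and has leading coefficient $2^{m-1}\Delta^{-m}$. Applying (13) to it gives

$$\omega\le4(\Delta/2)^m. \tag{14}$$

**Lemma 5.** *If $m=L+O(1)$, then the positive and negative parts $\sigma^\pm$ have mass $1+O(n^{-1/2})$, and*

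$$\int\log x\,d\sigma=-(2+o(1))\,\varepsilon_m.$$

*Proof:* For $i\ge1$ we have $|F^{(i)}|\le b^i$ on $C$. Since $2b<1$, the $m$th derivatives of $e^{bx}$ and $e^{bx}F(x)$ are $O(1)$ there. By (13) and the mean value theorem for divided differences, $\int d\sigma$ and $\int F\,d\sigma$ are $O(\omega/m!)$. By (14) and (4), this is at most $n^{-1+o(1)}$, which proves the first claim.

Also $\int e^{-bx}q\,d\sigma=0$, because $q$ has degree less than $m$. The second claim now follows from (5) and (12). □

**Lemma 6.** *With $y=y_m$,*

$$\sum_{k\ge1}\frac1{g_k(y)}\left(\int\frac{g_k(x)}x\,d\sigma\right)^2=O\left(\frac1{n_{m+1}}\right).$$

*Proof:* The left-hand side is the supremum of

$$\left(\int\frac1x\sum_kw(k)g_k(x)\,d\sigma\right)^2 \tag{15}$$

over finitely supported $w$ with $w(0)=0$ and $\sum_kg_k(y)w(k)^2\le1$. Fix such a $w$ and put $G(x)=e^{bx}\sum_kw(k)g_k(x)$. Then $G^\sharp=w$ and $G(0)=0$. Applying (13) to $G(x)/x$ shows that (15) equals

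$$\omega^2\,G[0,y_0,\dots,y_m]^2.$$

Expand $G(x)=\sum_ih_i(x-(1-b)y)^i$. Parts (b) and (c) of Lemma 1 give $\sum_ii!\,y^ih_i^2=O(1)$. Let $v_0,\dots,v_{m+1}$ be the points $0,y_0,\dots,y_m$ with $(1-b)y$ subtracted from each. The formula for divided differences of monomials gives

$$G[0,y_0,\dots,y_m]=\sum_{l\ge0}h_{m+1+l}\,a_l,\qquad\text{where}\quad\sum_{l\ge0}a_lu^l=\prod_i\frac1{1-v_iu}.$$

The $v_i$ are bounded. Since $(1-b)y=\bar c+O(m^{-4})$, (12) gives $\sum_iv_i=O(1)$. On the circle $|u|=2/\sqrt{ym}$, the logarithm of the product is therefore

$$u\sum_iv_i+O(m|u|^2)=O(1).$$

Cauchy's estimate yields $a_l^2=O((ym/4)^l)$, uniformly in $l$. By the Cauchy-Schwarz inequality,

$$G[0,y_0,\dots,y_m]^2=O\left(\sum_{l\ge0}\frac{(ym/4)^l}{(m+1+l)!\,y^{m+1+l}}\right)=O\left(\frac1{(m+1)!\,y^{m+1}}\right).$$

Finally $y^{m+1}\sim\hat c^{m+1}$, so the lemma follows from (14) and $\tau=4\hat c/\Delta^2$. □

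*Proof of Proposition 2:* Let $\beta=\sqrt{n/n_{m+1}}\to0$ and $n'=n+n^{2/3}$. Let $Q_\pm$ be the measure $(1-\beta)\sigma^\pm$ plus an atom of mass $\beta$ at $y=y_m$. Put $z_\pm=\int\log x\,dQ_\pm$. By Lemma 5,

$$\Gamma:=|z_+-z_-|=(2+o(1))\,\varepsilon_m.$$

For each sign we construct a random source. Let $\{x_a\}$ be the points, counted with multiplicity, of a Poisson process with intensity $n'x^{-1}dQ_\pm(x)$. With probability tending to one, there are between $1$ and $n^2$ points. Give them distinct labels chosen uniformly from $\{1,\dots,n^2\}$, and set

$$p_n(a)=x_a/\Lambda,\qquad\Lambda=\sum_ax_a.$$

On the exceptional event, define $p_n$ arbitrarily.

By Chebyshev's inequality and Lemma 5,

$$\Lambda=n'+O_P(\sqrt n),\qquad\sum_ax_a\log x_a=n'z_\pm+O_P(\sqrt n).$$

Thus $n/\Lambda=1+O_P(n^{-1/3})$. The points $y_i$ are at distance $\Omega(m^{-4})$ from the endpoints of $C$, so

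$$\Pr(p_n\in\mathcal P_n)\to1,\qquad Z_n=z_\pm+O_P(n^{-1/3}), \tag{16}$$

where the second statement uses (2).

We next show that the two laws of $\mathbf X$ are close. Extend $\mathbf X$ to an infinite i.i.d. sequence, and consider its first $M$ symbols, where $M$ is conditionally independent of the sequence and Poisson with mean $\Lambda$. Then $\Pr(M\ge n)\to1$. Given the source, the symbol counts in this string are independent Poisson variables with means $x_a$.

By the marking property of Poisson processes, the numbers of points that receive count $k=1,2,\dots$ are independent Poisson variables with means

$$\mu_k^\pm=n'\int\frac{g_k(x)}x\,dQ_\pm\ge\frac{n'\beta\,g_k(y)}y.$$

By Lemma 6,

$$\sum_{k\ge1}\left(\sqrt{\mu_k^+}-\sqrt{\mu_k^-}\right)^2\le\sum_{k\ge1}\frac{(\mu_k^+-\mu_k^-)^2}{\mu_k^-}=O\left(\frac n{\beta\,n_{m+1}}\right)=O(\beta).$$

The Hellinger affinity of the two product Poisson laws is $\exp(-\frac12\sum_k(\sqrt{\mu_k^+}-\sqrt{\mu_k^-})^2)$, so their total variation distance tends to zero.

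Off the exceptional event, the law of the length-$M$ string is invariant under permutations of positions and of labels. Given the number of symbols with each count, it is therefore uniform over the compatible strings, for either sign. It follows that the two laws of $\mathbf X$ are at total variation distance $o(1)$.

For any real $\zeta$,

$$\min(|\zeta-z_+|,\Gamma)+\min(|\zeta-z_-|,\Gamma)\ge\Gamma.$$

Hence every estimator satisfies $E\min(|\zeta(\mathbf X)-z_\pm|,\Gamma)\ge(1-o(1))\Gamma/2$ for at least one sign, with the expectation taken under that sign. This loss is bounded by $\Gamma$, and $n^{-1/3}=o(\Gamma)$. By (16), replacing $z_\pm$ with $Z_n$ and conditioning on $p_n\in\mathcal P_n$ changes its expectation by $o(\Gamma)$. Some $p_n\in\mathcal P_n$ therefore has $E|\zeta(\mathbf X)-Z_n|\ge(1-o(1))\varepsilon_m$. □

## Appendix D: The Universal Estimator

**Lemma 7.** *For all large $n$ and all $p_n\in\mathcal P_n$, with probability at least $1-n^{-2}$, the shadow $P_n$ satisfies (7) and $|Z_n-E[Z_n]|\le\delta_n$.*

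*Proof:* We show that both statements fail with probability smaller than any power of $1/n$. For the second, this is Hoeffding's inequality.

For the first, we may take the $N_a$ to be independent Poisson variables with means $np_n(a)$, since conditioning on $\sum_aN_a=n$ multiplies probabilities by at most $e\sqrt n$. Then $\varphi_{n,k+1}$ is a sum of independent indicators with mean $\mu=n\lambda_k(P_n)/(k+1)$. The Chernoff bound and the inequality $t\log(t/\mu)-t+\mu\ge(\sqrt t-\sqrt\mu)^2$ give

$$\Pr\left(|\sqrt{\varphi_{n,k+1}}-\sqrt\mu|>\log n\right)\le2e^{-(\log n)^2}.$$

A union bound establishes (7) for $k\le\log n$.

For $k>\log n$ and $n$ large, we have $\lambda_k(P_n)\le\hat c^k/k!\le\delta_n^2$. With $j=\lfloor\log n\rfloor$, the probability that some count exceeds $j$ is at most $(n/\check c)\hat c^j/j!$. Outside this event $\phi_{n,k}=0$ for all $k>\log n$, so (7) holds for these $k$ as well. □

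*Proof of Proposition 3:* We work on the event of Lemma 7, on which $P_n$ is feasible in Definition 4. Write $\lambda_k=\lambda_k(P_n)$ and $\hat\lambda_k=\lambda_k(\hat Q)$. For a function $h$, let

$$\eta(h)=\left|\int h\,d(\hat Q-P_n)\right|.$$

Let $\Xi$ denote the sum of the last two terms in the claimed bound. Since $|\sqrt{\hat\lambda_k}-\sqrt{\lambda_k}|\le2\delta_n$,

$$|\hat\lambda_k-\lambda_k|\le4\delta_n\sqrt{\lambda_k}+4\delta_n^2,\qquad[\lambda_k-\hat\lambda_k]^+\le4\delta_n\sqrt{\lambda_k}. \tag{17}$$

We treat the three terms of (5) in turn.

First consider $F$. Both $\lambda$ and $\hat\lambda$ sum to one, so the second bound in (17) gives $\sum_k|\hat\lambda_k-\lambda_k|=O(\delta_n)$. Hence $\eta(e^{-ux})=O(\delta_n)$ uniformly for $0\le u\le1$. Also $\eta(e^{-ux})\le un$, because both measures are supported in $[1/n,n]$. Integrating over $u$ gives

$$\eta(F)=O(\delta_n\log n),\qquad\eta\left(\int_0^be^{-ux}\,du\right)=O(\delta_n). \tag{18}$$

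Next consider the polynomial term. Apply Lemma 1(a) and (17). For $k\le\log n$, use the Cauchy-Schwarz inequality and Lemma 1(b). For larger $k$, use $\sqrt{\lambda_k}\le\delta_n$. The result is

$$\eta(e^{-bx}q_t)=O\left(\delta_n\sqrt{\log n}\,\|q_t\|+\delta_n^2\sum_k|q_t^\sharp(k)|\right).$$

Lemma 1(d) gives $\|q_t\|=O(1+\|r\|)$ for all $t\ge0$. To bound the sum, telescope the product $r(x)/r(-t)$ to obtain

$$q_t(x)=\sum_{j=1}^m\frac{\prod_{i<j}(\xi_i-x)}{\prod_{i\le j}(\xi_i+t)}.$$

The coefficients of $q_t(-x)$ are thus nonnegative and nonincreasing in $t$. So the coefficients of $q_t$ are dominated in absolute value by those of $q_0=(1-r)/x$.

The coefficient of $x^{m-l}$ in $r$ is at most $\binom ml\hat c^l/\prod_i\xi_i$ in absolute value. Moreover, $(x^i)^\sharp(k)=i!\binom ki(1-b)^{k-i}$, whose sum over $k$ is $i!/b^{i+1}$. Therefore

$$\sum_k|q_t^\sharp(k)|\le\frac1{\prod_i\xi_i}\sum_{l=0}^{m-1}\binom ml\hat c^l\,\frac{(m-l)!}{b^{m-l}}\le\frac{e^{b\hat c}\,m!}{b^m\prod_i\xi_i}.$$

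We conclude that

$$\sup_{t\ge0}\eta(e^{-bx}q_t)=O(\Xi),\qquad\eta(e^{-bx}q)=O(\Xi). \tag{19}$$

Finally consider the remainder, which is where the minimality of $\hat Q$ is used. Let $W(x)=e^{-bx}r(x)/x$. Since $r\ge0$, (5) and (6) give

$$0\le\mathcal E(x)\le\frac{\hat c}{m-1}\,W(x)\qquad\text{for all }x>0.$$

On the other hand,

$$\frac1x=\int_0^be^{-ux}\,du+e^{-bx}q_0(x)+W(x).$$

Because $\int x^{-1}d\hat Q\le\int x^{-1}dP_n$, (18) and (19) imply

$$\int W\,d\hat Q\le\int W\,dP_n+O(\Xi).$$

Since $W\le r/\check c$ on $C$, it follows that $\eta(\mathcal E)=O(m^{-1}\int r\,dP_n+\Xi)$. Together with (5), (18), and (19), this gives the same bound for $\eta(\log x)$. The proposition follows from $|\hat\zeta_n-Z_n|\le\eta(\log x)+\delta_n$. □

## References

[1] A. B. Wagner, P. Viswanath, and S. R. Kulkarni, "Probability estimation in the rare-events regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

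[2] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, 1953.

[3] G. Valiant and P. Valiant, "Estimating the unseen: Improved estimators for entropy and other properties," *J. ACM*, vol. 64, no. 6, 2017.

[4] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[5] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

[6] Y. Hao and A. Orlitsky, "Data amplification: Instance-optimal property estimation," in *Proc. Int. Conf. Machine Learning*, 2020.

[7] M. I. Ohannessian, V. Y. F. Tan, and M. A. Dahleh, "Canonical estimation in a rare-events regime," arXiv:1109.4564, 2011.

[8] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

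[9] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[10] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, no. 2, 2011.

[11] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, no. 2, 2019.

[12] P. Grassberger, "Entropy estimates from insufficient samplings," arXiv:physics/0307138, 2003.

[13] T. Schürmann, "Bias analysis in entropy estimation," *J. Phys. A*, vol. 37, 2004.

[14] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[15] N. I. Achieser, *Theory of Approximation*. New York: Ungar, 1956.

[16] B. Harris, "Determining bounds on integrals with applications to cataloging problems," *Ann. Math. Statist.*, vol. 30, 1959.

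[17] B. Efron and R. Thisted, "Estimating the number of unseen species: How many words did Shakespeare know?" *Biometrika*, vol. 63, 1976.

[18] C. X. Mao and B. G. Lindsay, "Estimating the number of classes," *Ann. Statist.*, vol. 35, no. 2, 2007.

[19] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, no. 1, 1983.
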